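# A single-induction proof of recursive feasibility for nonlinear robust adaptive MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the main theorem of Köhler, Kötting, Soloperto, Allgöwer and Müller on robust adaptive model predictive control (RAMPC). It states that their tube-based scheme, once feasible, remains feasible and satisfies the constraints while the nominal model is updated online. The setting is theirs: affine parameters, nested parameter sets, an incremental Lyapunov function, superadditive uncertainty bounds and a suitable terminal set. The original proof constructs an auxiliary tube and controls it by two inductions. We compare the distance between the old and new tube centres directly with the gap between their radii. One chain of inequalities then gives both the nesting of the tubes and the terminal constraint.

The theorem needs two properties that the original proof uses but its assumptions do not list. One is that the constraint tightening keeps the tube inside the constraints. The other is a nesting condition on the parameter error sets. We state both, give sufficient conditions, and show that the theorem is false if either is omitted.

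*Index Terms*—Nonlinear MPC, adaptive control, constrained control, recursive feasibility.

## I. Introduction

Robust adaptive model predictive control (RAMPC) encloses the possible trajectories of an uncertain system in a tube, and narrows this tube as measurements rule out parameter values. Its basic guarantee is recursive feasibility. If the nominal model is updated too, the previous plan is no longer a trajectory of the prediction model and cannot simply be shifted. Köhler et al. [1, Thm. 2] resolved this difficulty for nonlinear systems with a tube described by one scalar. Their proof has four steps:

a) An auxiliary tube is defined, and an induction shows that it covers the deviation of the new plan from the old one.

b) The new uncertainty bounds are estimated in terms of the old ones.

c) A second induction shows that the auxiliary tube and the new tube together fit into the old tube.

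d) The constraints are checked one at a time, including those needed to apply the assumptions in a)–c).

In this paper, we replace these steps by one induction.

### Related work

The scalar tube and the candidate solution that tracks the previous plan come from the robust MPC scheme in [2], whose model is fixed. Model updates were added for linear systems in [3], which already contains steps a)–c), and for nonlinear systems in [1]. These are the closest arguments to ours, and we know of no shorter proof for the scheme in [1]. Earlier nonlinear RAMPC schemes use tubes based on Lipschitz constants [4], [5].

Other formulations avoid the difficulty. In the linear scheme of [6], the tube cross sections are decision variables, so the old tube can be reused. In [7], the nominal parameter and the initial nominal state are optimized, so the old nominal trajectory remains available. This idea is extended to Gaussian process models in [8]. These results concern different optimization problems. In [1], the estimator prescribes the nominal parameter, and the tube restarts from the measured state with radius zero.

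### Contribution

We keep the optimization problem and the candidate solution of [1]. At prediction step $k$, let $e_k$ be the distance between the new and the old tube centre. Let $g_k$ be the old radius minus the new radius. We show that $e_k\le g_k$ implies

$$e_{k+1}\le\lambda e_k+b_k\le\lambda g_k+b_k\le g_{k+1},$$

where $\lambda$ is a growth rate and $b_k\ge0$ accounts for the model update. Hence the tubes stay nested. The same inequalities bound $e_N$ from above and $g_N$ from below, which is what the terminal condition requires. No auxiliary tube or separate estimate of the uncertainty bounds is needed. Each stage is shown to be admissible before the local assumptions are applied to it.

The proof invokes no result from the literature. Its hypotheses are instances of those in [1], together with two properties, (P1) and (P2) in Section III-D, that the proof in [1] also uses. Read literally, without these properties, [1, Thm. 2] is false.

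Section II describes the system. Section III contains the assumptions, the scheme, the proof and the comparison with [1]. Section IV gives the two counterexamples, and Section V concludes. The Appendix verifies a bound on the contraction rate.

### Notation

We write $A\oplus B=\{a+b\mid a\in A,\ b\in B\}$ and $A\ominus B=\{c\mid c\oplus B\subseteq A\}$, identifying points with singletons. Inequalities between functions hold pointwise. Numbers cited from [1] refer to its arXiv version.

## II. Setup

Consider the system

$$x_{t+1}=f_{\theta^*}(x_t,u_t)+Ed_t,\qquad f_\theta(x,u):=f(x,u)+G(x,u)\theta. \tag{1}$$

Here $x_t\in\mathbb R^n$ is the state, $u_t\in\mathbb R^m$ is the input, and $\theta^*\in\mathbb R^p$ is an unknown constant. The disturbance $d_t$ lies in a known set $\mathbb D\subset\mathbb R^q$ containing $0$. The constraints are

$$(x_t,u_t)\in\mathcal Z:=\{(x,u)\mid h_j(x,u)\le0,\ j=1,\dots,r\},\qquad t\in\mathbb N. \tag{2}$$

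The projection of $\mathcal Z$ on the state space is denoted by $\mathcal Z_x$.

**Assumption 1.** An estimator provides nominal parameters $\bar\theta_t$ and error sets $\widetilde\Theta_t$ with

$$\theta^*\in\bar\theta_{t+1}\oplus\widetilde\Theta_{t+1}\subseteq\bar\theta_t\oplus\widetilde\Theta_t,\qquad t\in\mathbb N. \tag{3}$$

Set $\Delta_t:=\widetilde\Theta_t\ominus\widetilde\Theta_{t+1}$. Then $\bar\theta_{t+1}-\bar\theta_t\in\Delta_t$ and $\widetilde\Theta_{t+1}\oplus\Delta_t\subseteq\widetilde\Theta_t$.

## III. Theoretical analysis

Sections III-A and III-B state the remaining assumptions and the scheme. Section III-C proves the theorem, and Section III-D derives [1, Thm. 2] from it.

### A. Assumptions

The first assumption fixes the shape of the tube. Given a function $V:\mathbb R^n\times\mathbb R^n\to\mathbb R_{\ge0}$, a feedback $\kappa$ and a constant $\delta_{loc}>0$, define

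$$\Psi:=\{(x,z,v)\mid (z,v)\in\mathcal Z,\ (x,\kappa(x,z,v))\in\mathcal Z,\ V(x,z)\le\delta_{loc}\}.$$

**Assumption 2.** For all $x,z,a\in\mathbb R^n$, we have $V(z,z)=0$ and

$$V(x+a,z)\le V(x,z)+V(z+a,z). \tag{4a}$$

There are constants $\rho_t>0$ and $c_j\ge0$ such that, for all $(x,z,v)\in\Psi$ and $u=\kappa(x,z,v)$,

$$V(f_{\bar\theta_t}(x,u),f_{\bar\theta_t}(z,v))\le\rho_tV(x,z), \tag{4b}$$

$$h_j(x,u)\le h_j(z,v)+c_jV(x,z). \tag{4c}$$

Moreover, for all $(z,v)\in\mathcal Z$ and all $x$ with $V(x,z)\le\delta_{loc}$,

$$h_j(z,v)+c_jV(x,z)\le0\ \text{ for all } j\quad\Longrightarrow\quad(x,z,v)\in\Psi. \tag{5}$$

The next assumption bounds the model mismatch. Let $\mathcal S$ be the family consisting of $\{0\}$ and all the sets $\widetilde\Theta_t$ and $\Delta_t$.

**Assumption 3.** For $S\in\mathcal S$ and $D\in\{\mathbb D,\{0\}\}$, there are functions $\tilde w_{S,D}:\mathcal Z\to\mathbb R_{\ge0}$ and constants $L_S\ge0$ with the following properties. For all $(x,u)\in\mathcal Z$, $y\in\mathcal Z_x$, $\theta\in S$ and $d\in D$,

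$$V(y+G(x,u)\theta+Ed,\,y)\le\tilde w_{S,D}(x,u). \tag{6a}$$

For all $(x,z,v)\in\Psi$,

$$\tilde w_{S,D}(x,\kappa(x,z,v))\le\tilde w_{S,D}(z,v)+L_SV(x,z). \tag{6b}$$

For all $S,S',S''\in\mathcal S$ with $S'\oplus S''\subseteq S$,

$$\tilde w_{S',\mathbb D}+\tilde w_{S'',\{0\}}\le\tilde w_{S,\mathbb D},\qquad L_{S'}+L_{S''}\le L_S. \tag{6c}$$

For all $t$,

$$\rho_{t+1}\le\lambda_t:=\rho_t+L_{\Delta_t}. \tag{6d}$$

Let $\bar d:=\inf_{\mathcal Z}\tilde w_{\{0\},\mathbb D}$. Fix a horizon $N\ge1$ and bounds $\bar s\in(0,\delta_{loc}]$ and $\bar w_S\in[0,\infty]$. We collect the stage constraints in the set $\mathcal A_S$ of all $(x,u,s)\in\mathcal Z\times\mathbb R_{\ge0}$ with

$$h_j(x,u)+c_js\le0\ \text{ for all } j,\qquad \tilde w_{S,\mathbb D}(x,u)+L_Ss\le\bar w_S,\qquad s\le\bar s. \tag{7}$$

For the terminal condition, define

$$\beta_t:=\bar w_{\Delta_t}-\bar d,\qquad I_t:=\Big[\lambda_t^N\bar d,\ \ \lambda_t^N\bar w_{\widetilde\Theta_t}+\beta_t\sum_{k=0}^{N-1}\lambda_t^k\Big].$$

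**Assumption 4.** There are a feedback $k_f$ and sets $\mathcal X_{f,t}\subseteq\mathbb R^{n+1}$ such that, for all $t$,

$$(x,s)\in\mathcal X_{f,t},\ s\ge0\quad\Longrightarrow\quad(x,k_f(x),s)\in\mathcal A_{\widetilde\Theta_t}, \tag{8a}$$

$$\mathcal A_{\widetilde\Theta_t}\subseteq\mathcal A_{\widetilde\Theta_{t+1}}\cap\mathcal A_{\Delta_t}. \tag{8b}$$

Moreover, $(x^+,s^+)\in\mathcal X_{f,t+1}$ whenever $(x,s)\in\mathcal X_{f,t}$, $s\ge0$, and some $\tilde s\in I_t$ satisfies

$$
\begin{aligned}
&V\big(x^+,f_{\bar\theta_t}(x,k_f(x))\big)\le\tilde s,\\
&0\le s^+\le(\rho_t+L_{\widetilde\Theta_t})s+\tilde w_{\widetilde\Theta_t,\mathbb D}(x,k_f(x))-\tilde s.
\end{aligned} \tag{8c}
$$

### B. RAMPC formulation

At time $t$, the scheme of [1] minimizes a cost over $\bar u_{\cdot|t}$ and $w_{\cdot|t}$ subject to the following constraints, where $k=0,\dots,N-1$ and $j=1,\dots,r$:

$$\bar x_{0|t}=x_t,\qquad s_{0|t}=0, \tag{9a}$$

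$$\bar x_{k+1|t}=f_{\bar\theta_t}(\bar x_{k|t},\bar u_{k|t}),\qquad s_{k+1|t}=\rho_ts_{k|t}+w_{k|t}, \tag{9b}$$

$$\tilde w_{\widetilde\Theta_t,\mathbb D}(\bar x_{k|t},\bar u_{k|t})+L_{\widetilde\Theta_t}s_{k|t}\le w_{k|t}\le\bar w_{\widetilde\Theta_t}, \tag{9c}$$

$$h_j(\bar x_{k|t},\bar u_{k|t})+c_js_{k|t}\le0,\qquad s_{k|t}\le\bar s, \tag{9d}$$

$$(\bar x_{N|t},s_{N|t})\in\mathcal X_{f,t}. \tag{9e}$$

The applied input is $u_t=\bar u_{0|t}$. The tube at step $k$ is $\{x\mid V(x,\bar x_{k|t})\le s_{k|t}\}$. The cost is evaluated along a second trajectory that does not restrict feasibility (see Remark 1), so it plays no role in the proof.

### C. Main theorem – robust recursive feasibility

**Theorem 1.** *Let Assumptions 1–4 hold, and let Problem (9) be feasible at $t=0$. Then Problem (9) is feasible for all $t\in\mathbb N$ and the closed loop satisfies (2). This holds whichever feasible point is selected at each time.*

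*Proof.* Consider the feasible point selected at time $t$. Constraint (9d) at $k=0$ gives $(x_t,u_t)\in\mathcal Z$, so it suffices to find a feasible point at time $t+1$. We first shift the old plan, then build the new plan inside it, and finally check the terminal constraint.

We drop the index $t$ from $\rho_t,\lambda_t,\beta_t,I_t$, and write $\tilde w,L,\bar w,\mathcal A$ for the quantities belonging to $\widetilde\Theta_t$ and $\mathbb D$. A superscript $+$ marks their counterparts at time $t+1$. Let $\tilde w^\Delta:=\tilde w_{\Delta_t,\{0\}}$. By (6c) and (6d),

$$\tilde w^++\tilde w^\Delta\le\tilde w,\qquad\rho^++L^+\le\lambda+L^+\le\rho+L. \tag{10}$$

Taking $S'=\{0\}$ and $S''=S$ in (6c) gives $\bar d+\tilde w_{S,\{0\}}\le\tilde w_{S,\mathbb D}$. With (8b), this yields

$$\bar d\le\tilde w(x,u),\qquad0\le\tilde w^\Delta(x,u)\le\beta\qquad\text{for all }(x,u,s)\in\mathcal A. \tag{11}$$

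**Part I.** Old plan: Extend the plan by one step of (9b), with input $k_f(\bar x_{N|t})$ and with $w_{N|t}$ equal to the lower bound in (9c). Write $(z_k,v_k,\sigma_k):=(\bar x_{k+1|t},\bar u_{k+1|t},s_{k+1|t})$. By (9) and (8a), for $0\le k<N$,

$$(z_k,v_k,\sigma_k)\in\mathcal A,\qquad z_{k+1}=f_{\bar\theta_t}(z_k,v_k),\qquad\sigma_{k+1}\ge(\rho+L)\sigma_k+\tilde w(z_k,v_k). \tag{12}$$

Since $\sigma_0=w_{0|t}$, conditions (6a), (9c) and (11) give

$$V(x_{t+1},z_0)\le\sigma_0,\qquad\bar d\le\sigma_0\le\bar w. \tag{13}$$

Condition (8c), applied to $(\bar x_{N|t},s_{N|t})$, reads

$$\tilde s\in I,\quad V(x,z_N)\le\tilde s,\quad0\le s\le\sigma_N-\tilde s\quad\Longrightarrow\quad(x,s)\in\mathcal X_{f,t+1}. \tag{14}$$

By (10)–(13), the number $\lambda^N\bar d$ lies in $I$ and is at most $\sigma_N$. Hence (14) gives $(z_N,0)\in\mathcal X_{f,t+1}$, and (8a) gives $z_N\in\mathcal Z_x$. Thus (6a) applies with $y=z_k$ for every $k\le N$.

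**Part II.** New plan: Starting from $\bar x_0=x_{t+1}$ and $s_0=0$, we construct the candidate

$$
\begin{aligned}
\bar u_k&=\kappa(\bar x_k,z_k,v_k), & w_k&=\tilde w^+(\bar x_k,\bar u_k)+L^+s_k,\\
\bar x_{k+1}&=f_{\bar\theta_{t+1}}(\bar x_k,\bar u_k), & s_{k+1}&=\rho^+s_k+w_k.
\end{aligned}
$$

Define the distance $e_k:=V(\bar x_k,z_k)$ and the gap $g_k:=\sigma_k-s_k$. We prove $e_k\le g_k$ by induction. The case $k=0$ is (13). Suppose that $e_k\le g_k$ for some $k<N$.

Since $s_k\ge0$, we have $e_k\le\sigma_k\le\delta_{loc}$. Hence (12) and (5) give $(\bar x_k,z_k,v_k)\in\Psi$, and step $k$ is well defined. Each inequality in (7) bounds an expression $\phi(x,u)+Cs$, where $(\phi,C)$ is $(h_j,c_j)$, $(\tilde w,L)$ or $(0,1)$. By (4c) and (6b),

$$\phi(\bar x_k,\bar u_k)+Cs_k\le\phi(z_k,v_k)+C(e_k+s_k)\le\phi(z_k,v_k)+C\sigma_k.$$

Therefore $(\bar x_k,\bar u_k,s_k)\in\mathcal A\subseteq\mathcal A^+$, which gives (9c) and (9d) at time $t+1$.

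The induction step is the chain

$$e_{k+1}\ \le\ \rho e_k+\tilde w^\Delta(\bar x_k,\bar u_k)\ \le\ \lambda g_k+\tilde w^\Delta(z_k,v_k)\ \le\ g_{k+1}. \tag{15}$$

For the first inequality, write $\bar x_{k+1}=f_{\bar\theta_t}(\bar x_k,\bar u_k)+G(\bar x_k,\bar u_k)(\bar\theta_{t+1}-\bar\theta_t)$ and apply (4a), (4b) and (6a). The second follows from (6b) and $e_k\le g_k$. For the third, (10), (12), (6b) and $e_k\le g_k$ give

$$
\begin{aligned}
\sigma_{k+1}&\ge(\lambda+L^+)\sigma_k+\tilde w^+(z_k,v_k)+\tilde w^\Delta(z_k,v_k),\\
s_{k+1}&\le(\lambda+L^+)s_k+\tilde w^+(z_k,v_k)+L^+g_k,
\end{aligned}
$$

and we subtract the second line from the first.

**Part III.** Terminal constraint: By (11), the two ends of (15) give

$$e_{k+1}\le\lambda e_k+\beta,\qquad g_{k+1}\ge\lambda g_k.$$

By (13), $e_0\le\bar w$ and $g_0\ge\bar d$. So $e_N$ is at most the upper endpoint of $I$, and $g_N\ge\lambda^N\bar d$. Hence $\tilde s:=\max\{e_N,\lambda^N\bar d\}$ lies in $I$ and satisfies $e_N\le\tilde s\le g_N$. Now (14) gives $(\bar x_N,s_N)\in\mathcal X_{f,t+1}$. ∎

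The auxiliary tube in [1] is the solution of $\tilde s_{k+1}=\lambda\tilde s_k+\tilde w^\Delta(z_k,v_k)$ with $\tilde s_0=\sigma_0$. The two inductions there place it between $e_k$ and $g_k$ at every step. The terminal condition asks only for one intermediate number at the last step, and (15) supplies it. The check $z_N\in\mathcal Z_x$ is also needed in [1], where it is left implicit. It can be skipped if (6a) holds for all $y\in\mathbb R^n$.

**Remark 1.** (Cost trajectory) The cost in [1] uses a point estimate $\hat\theta_t\in\bar\theta_t\oplus\widetilde\Theta_t$ and the trajectory

$$\hat x_0=x_t,\qquad\hat u_k=\kappa(\hat x_k,\bar x_{k|t},\bar u_{k|t}),\qquad\hat x_{k+1}=f_{\hat\theta_t}(\hat x_k,\hat u_k).$$

As observed in the proof of [1, Thm. 3], this trajectory stays in the tube of any point satisfying (9). Indeed, if $V(\hat x_k,\bar x_{k|t})\le s_{k|t}$, then (5) gives $(\hat x_k,\hat u_k)\in\mathcal Z$. Conditions (4a), (4b), (6a), (6b) and (9c) then yield

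$$V(\hat x_{k+1},\bar x_{k+1|t})\le\rho s_{k|t}+\tilde w(\hat x_k,\hat u_k)\le s_{k+1|t}.$$

The cost is therefore defined at every feasible point.

### D. Relation to the original assumptions

The proof in [1] uses two properties that are not among its Assumptions 3–7.

**(P1)** Implication (5) holds. This is asserted in [1, Sec. III-B] and used in the last paragraph of the proof there. It does not follow from (4c), because (4c) is imposed only on $\Psi$.

**(P2)** For all $t$, we have $\bar\theta_t\in\bar\theta_0\oplus\widetilde\Theta_0$, $\widetilde\Theta_{t+1}\subseteq\widetilde\Theta_t$ and $\Delta_t\subseteq\widetilde\Theta_t$. The proof in [1] needs these inclusions when it applies [1, (10c)] to $\bar\theta_t$, and [1, (18f)] to $\widetilde\Theta_{t+1}$ and $\Delta_t$.

As in that proof, we read [1, Ass. 6] as covering both disturbance sets $\mathbb D$ and $\{0\}$, with the disturbance entering through $E$. We also read [1, (18b)–(18d)] as holding on the whole terminal set.

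**Corollary 1** ([1, Thm. 2])**.** *Let Assumptions 3–7 of [1] hold, together with (P1) and (P2). If Problem (9) is feasible at $t=0$, then it is recursively feasible and the closed loop satisfies (2).*

*Proof.* Take $V=V_\delta$, $\rho_t=\rho_{\bar\theta_t}$ and $\mathcal X_{f,t}=\mathcal X_{f,\bar\theta_t,\widetilde\Theta_t}$. The hypotheses of Theorem 1 are the following instances of those in [1].

| This paper | Reference [1] |
|---|---|
| (1), (3) | Assumptions 3 and 4 |
| $V(z,z)=0$, (4a), (4c) | (10a), (10d), (11) |
| (4b) | (10c), using (P2) |
| (5) | (P1) |
| (6a)–(6c) | (16a)–(16d) |
| (6d) | (16e), see the Appendix |
| (8a) | (18b)–(18d) |
| (8b) | (18f), using (P2) |
| (8c) | (18a) |

Conditions [1, (16a)–(16d)] are stated for triples $(x,z,v)\in\Psi$. They cover every $(z,v)\in\mathcal Z$, since (5) gives $(z,z,v)\in\Psi$. ∎

The following proposition shows that both properties hold in the usual cases.

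**Proposition 1.** *Let (3), (4c) and $V(z,z)=0$ hold.*

1. *Property (P1) holds if (4c) extends to all $(z,v)\in\mathcal Z$ and all $x\in\mathbb R^n$ with $V(x,z)\le\delta_{loc}$.*
2. *Property (P1) also holds if all $c_j>0$, the functions $h_j$ and $\kappa(\cdot,z,v)$ are defined and continuous everywhere, $\kappa(z,z,v)=v$, and $V(\cdot,z)$ increases strictly along rays from $z$.*
3. *Property (P2) holds if every $\widetilde\Theta_t$ is convex and symmetric about the origin.*

*Proof.* The first claim is immediate.

For the second, we use a boundary argument as in [7, Prop. 5]. Let the premise of (5) hold with $x\ne z$, the case $x=z$ being clear. Put $x_\tau:=z+\tau(x-z)$ and $H(\tau):=\max_jh_j(x_\tau,\kappa(x_\tau,z,v))$. Then $H(0)<0$. If $H(1)>0$, then $H(\tau)=0$ for some $\tau\in(0,1)$, so $(x_\tau,z,v)\in\Psi$. Now (4c) and $V(x_\tau,z)<V(x,z)$ give $H(\tau)<0$, a contradiction.

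For the third, let $a:=\bar\theta_{t+1}-\bar\theta_t$. By (3) and symmetry, $\pm a\oplus\widetilde\Theta_{t+1}\subseteq\widetilde\Theta_t$. Taking midpoints gives $\widetilde\Theta_{t+1}\subseteq\widetilde\Theta_t$. The other two inclusions follow because every error set contains $0$. ∎

The first case is how the constants $c_j$ are defined in [2, Prop. 1]. The second covers weighted norms with continuous feedbacks and positive $c_j$. The third covers the hypercubes and balls used in [1].

## IV. Examples

Each of the following scalar examples satisfies Assumptions 3–7 of [1] and one of (P1), (P2), yet violates the conclusion. In both we take

$$f(x,u)=x/4,\quad G=0,\quad E=1,\quad V(x,z)=|x-z|,\quad\kappa(x,z,v)=v,\quad\rho_t=\tfrac14,\quad k_f=0.$$

The costs are zero. Then [1, Ass. 5] and [1, (18e)] hold, and the constant in [1, (15)] vanishes.

*Without (P1):* Let $\mathbb D=[-2,2]$, $\bar\theta_t=\theta^*=0$ and $\widetilde\Theta_t=\{0\}$. Describe $\mathcal Z=[-1,1]^2$ by the single function $h(x,u)=\max\{|x|-1,|u|-1,0\}$. It vanishes on $\mathcal Z$, so (4c) holds with $c=0$. Choose

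$$\tilde w_{S,\mathbb D}=\bar w_S=2,\quad\tilde w_{S,\{0\}}=L_S=0,\quad N=1,\quad\bar s=\delta_{loc}=3,\quad\mathcal X_{f,t}=[-1,1]\times[0,3].$$

Then $I_t=\{1/2\}$, and (8c) gives $|x^+|\le3/4$ and $s^+\le9/4$. Hence the terminal conditions hold. Problem (9) is feasible at $x_0=0$, but $d_0=2$ leads to $x_1=2\notin\mathcal Z_x$.

*Without (P2):* Let $\mathbb D=\{0\}$ and $\bar s=\delta_{loc}=8$. Describe $\mathcal Z=[-8,8]^2$ by $\pm x-8\le0$ and $\pm u-8\le0$, with all $c_j=1$. Then (P1) holds. Take $\theta^*=0$ and

$$(\bar\theta_0,\widetilde\Theta_0)=(0,[0,1]),\qquad(\bar\theta_t,\widetilde\Theta_t)=(1,[-1,0])\quad\text{for }t\ge1,$$

so that (3) holds. Choose $L_S=\operatorname{diam}(S)/4$ and $\tilde w_{S,D}(x,u)=L_S|x|$. These satisfy [1, Ass. 6], since diameters add under Minkowski sums in $\mathbb R$.

Let $\mathcal X_{f,t}=\{(x,s)\mid s\ge0,\ |x|+s\le1\}$. It is invariant because (8c) gives $|x^+|+s^+\le(|x|+s)/2$. Set $\bar w_S=4$ if $S\subseteq[0,1]$, and $\bar w_S=1/4$ otherwise. Then [1, (18b)–(18d)] hold. So does [1, (18f)], which concerns only subsets of $\widetilde\Theta_0$.

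For $N=3$ and $x_0=8$, the zero input with the smallest $w_{k|0}$ gives $\bar x_{k|0}+s_{k|0}=8,4,2,1$, which is feasible. At $t=1$ we have $x_1=2$, and (9c) requires $1/2\le w_{0|1}\le1/4$. Feasibility is lost.

## V. Conclusion

Under the assumptions of [1] and the two properties (P1) and (P2) used in its proof, recursive feasibility and constraint satisfaction follow from one induction. It shows that the distance between the tube centres never exceeds the gap between the radii, and its two estimates also give the terminal constraint. Neither property can be omitted. The stability result [1, Thm. 3] is a separate statement and is not treated here.

## Appendix: Change of the contraction rate

In [1], $\rho_t$ is the smallest constant satisfying (4b). Condition [1, (16e)] requires $L_{\Delta_t}$ to dominate a constant $L_\rho$ that bounds the increase of this rate, which is (6d). For completeness, we verify that the explicit constant [1, (15)] is such a bound. The calculation is that of [1, Prop. 1].

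The assumptions in [1] provide constants with

$$V(x,z)\le c_u\|x-z\|,\qquad V(x,z+b)\le(1+L_\delta\|b\|)\,V(x-b,z).$$

They also give $\|G\|\le\bar G$ on $\mathcal Z$ and $\|G(x,\kappa(x,z,v))-G(z,v)\|\le L_GV(x,z)$ on $\Psi$. With $\epsilon:=\sup_{\theta\in\Delta_t}\|\theta\|$, the constant in question is

$$L_\rho=(1+L_\delta\bar G\epsilon)(\rho_t+c_uL_G\epsilon)-\rho_t.$$

For $(x,z,v)\in\Psi$ and $u=\kappa(x,z,v)$, put $x'=f_{\bar\theta_t}(x,u)$ and $z'=f_{\bar\theta_t}(z,v)$. The model update adds $a=G(x,u)(\bar\theta_{t+1}-\bar\theta_t)$ to $x'$ and $b=G(z,v)(\bar\theta_{t+1}-\bar\theta_t)$ to $z'$. The bounds above, (4a) and (4b) give

$$V(x'+a,z'+b)\le(1+L_\delta\|b\|)\big(V(x',z')+c_u\|a-b\|\big)\le(\rho_t+L_\rho)V(x,z).$$

Hence $\rho_{t+1}\le\rho_t+L_\rho\le\rho_t+L_{\Delta_t}$.
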